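# On the complexity of testing asymmetric pyramidally solvable classes of the traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baki gave a hereditary class of asymmetric matrices that have an optimal pyramidal tour, together with an \(O(n^4)\) membership test. We show that testing any hereditary pyramidally solvable class containing Baki's class is at least as hard as detecting a negative triangle in a weighted graph with \(\Theta(n)\) nodes. For Baki's class itself, \(O(\log n)\) \((\min,+)\) matrix products suffice. We then construct a strictly larger pyramidally solvable class, which is not hereditary and can be tested in \(O(n^2)\) time. This is optimal among deterministic tests for pyramidally solvable classes containing Baki's class. The numbering of the nodes is given throughout.

MSC: 90C27; 68Q25

Keywords: Traveling salesman problem; Pyramidal tour; Hereditary property; Conditional lower bound

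## 1. Introduction

An instance of the traveling salesman problem (TSP) is an \(n\times n\) matrix \(C\), where \(C(i,j)\) is the cost of the arc from node \(i\) to node \(j\). The task is to find a cheapest tour through the nodes \(1,\ldots,n\). The problem is NP-hard, and its well-solvable cases are surveyed in [5,8].

A tour is *pyramidal* if it rises from its smallest node to its largest node and then falls back. A cheapest pyramidal tour can be found in \(O(n^2)\) time [8]. A class of matrices is *pyramidally solvable* if each of its members has an optimal tour that is pyramidal. The best-known such classes are those of Demidenko [7] and van der Veen [12]; see also [3].

Baki [2] introduced a pyramidally solvable class \(\mathcal B\) whose definition compares optimal pyramidal paths. It generalizes the van der Veen condition and two conditions of Baki and Kabadi. His membership test takes \(O(n^4)\) time and \(O(n^2)\) space, and we know of no published improvement. Certifying the tour in this way therefore costs much more than finding it.

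Like the earlier classes listed in [2], the class \(\mathcal B\) is *hereditary*: it is closed under deleting initial and final nodes. Baki asked for a characterization of the matrices that belong to some hereditary pyramidally solvable class. Since a larger class may be easier to test than a smaller one, we ask how fast the test for *any* generalization of \(\mathcal B\) can be. The answer depends on heredity.

* Every hereditary pyramidally solvable class containing \(\mathcal B\) is at least as hard to test as the negative triangle problem on \(\Theta(n)\) nodes. The class \(\mathcal B\) itself can be tested with \(O(\log n)\) \((\min,+)\) products.
* There is a pyramidally solvable class that strictly contains \(\mathcal B\) and can be tested in \(O(n^2)\) time and \(O(n)\) working space. It is closed under deleting final nodes, but not initial ones.

The first statement is a conditional lower bound. Negative triangle detection and the \((\min,+)\) product are equivalent under subcubic reductions [11]. Truly subcubic algorithms for them were found only recently, with exponents just below 3 [1,10], and no quadratic algorithm is known even for detecting a triangle in an unweighted graph.

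The closest earlier lower bound that we know of is due to de Berg, Buchin, Jansen and Woeginger [4], who reduce negative triangle detection to finding an improving 3-opt move. Our reduction is different and applies to a whole range of matrix classes at once. The second statement gives a robust algorithm in the sense of Raghavan and Spinrad [9]: in \(O(n^2)\) time it either returns an optimal tour or correctly reports that \(C\notin\mathcal B\). We do not consider finding a suitable numbering of the nodes, which is studied for Demidenko matrices in [6].

Section 2 fixes the notation. Section 3 proves the lower bound, and Section 4 presents the new class. Section 5 gives examples, including an unconditional \(\Omega(n^2)\) bound for deterministic tests.

## 2. Notation and definitions

We write \([i,j]\) for \(\{i,i+1,\ldots,j\}\). Diagonal entries play no role. An addition, subtraction or comparison of costs takes one step.

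A *peak* of a tour is a node that is larger than both of its neighbors. A tour is pyramidal exactly when it has one peak. A pyramidal tour contains an arc between its two smallest nodes and an arc between its two largest nodes.

Let \(a\ne b\) and \(\max\{a,b\}<q\le x\le n\). An *\((a,b;q,x)\)-path* goes from \(a\) to \(b\), has interior node set \([q,x]\), increases until it reaches \(x\), and then decreases. Let \(\Delta(a,b;q,x)\) be the least cost of such a path, minus \(C(a,b)\). For \(2\le k<x\), put
\[
P^+(k,x)=\Delta(k-1,k;k+1,x),\qquad P^-(k,x)=\Delta(k,k-1;k+1,x),
\]
and put \(P^\pm(k,k)=0\). A triple \((a,b;q)\) is *admissible* if \(a\neq b\) and \(\max\{a,b\}+2\le q\le n\).

**Definition 1** (Baki [2], with \(q=p+1\)). The class \(\mathcal B\) consists of the matrices that satisfy
\[
B(a,b;q,x):\qquad \Delta(a,b;q,x)\ge\max\{P^+(q-1,x),\,P^-(q-1,x)\}
\]
for every admissible triple and every \(x\in[q,n]\).

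A matrix is *reduced* if \(C(k,k+1)=C(k+1,k)=0\) for all \(k\). Adding \(r_i+c_j\) to each entry \(C(i,j)\) adds \(\sum_{k=q}^x(r_k+c_k)\) to \(\Delta(a,b;q,x)\), and changes all tours on a given node set equally. It thus preserves Baki's inequalities and optimal tours. The choice
\[
r_1=c_1=0,\qquad c_k=-C(k-1,k)-r_{k-1},\qquad r_k=-C(k,k-1)-c_{k-1}
\]
gives a reduced matrix, the *reduced form* of \(C\).

Clearly \(\Delta(a,b;q,q)=C(a,q)+C(q,b)-C(a,b)\). If \(x>q\), an \((a,b;q,x)\)-path either ends with \((q,b)\) or starts with \((a,q)\). In the first case it starts with an arc \((a,j)\), \(j>q\), passes from \(j\) to \(j-1\) through \([j+1,x]\), and then descends one node at a time to \(q\). The second case is the mirror image. This gives the usual recurrences (cf. [2,8]). For a reduced matrix and \(x>q\),
\[
\Delta(a,b;q,x)=\min_{q<j\le x}\min\left\{\begin{array}{l}C(a,j)+C(q,b)+P^-(j,x),\\ C(a,q)+C(j,b)+P^+(j,x)\end{array}\right\}-C(a,b). \tag{1}
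\]
In the same way, for a reduced matrix and \(x>k\),
\[
\begin{aligned}
P^+(k,x)&=\min_{k<h\le x}\{C(k-1,h)+P^-(h,x)\},\\
P^-(k,x)&=\min_{k<h\le x}\{C(h,k-1)+P^+(h,x)\}.
\end{aligned}\tag{2}
\]

An instance of the *negative triangle problem* consists of three \(N\times N\) matrices \(A_1,A_2,A_3\) with integer entries in \([0,W]\), where \(W\ge1\). A negative triangle is a triple \((i,j,l)\) with
\[
A_1(i,j)+A_2(j,l)<A_3(i,l).
\]
The usual formulation for weighted graphs takes this form after a change of sign and a shift of the weights. The \((\min,+)\) product of \(X\) and \(Y\) has entries \(\min_j\{X(i,j)+Y(j,l)\}\).

## 3. A lower bound for hereditary classes

**Theorem 1.** *From an instance of the negative triangle problem one can construct, in \(O(N^2)\) time, a matrix \(C\) of order \(5N+1\) with nonnegative integer entries of size \(O(NW)\) such that:*

(i) *if there is no negative triangle, then \(C\in\mathcal B\);*

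(ii) *if there is a negative triangle, then on some interval of nodes no optimal tour is pyramidal.*

**Proof.** Name the nodes, in increasing order,
\[
s_1,v_1,w_1,\ \ldots,\ s_N,v_N,w_N,\ s_{N+1},\ y_1,\ldots,y_N,\ z_1,\ldots,z_N,
\]
and write \(y_0=s_{N+1}\). Give each node a *level* \(\lambda\). The first node has level 0, and the level grows by one from each node to the next, except that \(\lambda(w_i)=\lambda(v_i)\). Let \(G=W+1\) and
\[
C(k,h)=2G\,|\lambda(k)-\lambda(h)|+E(k,h),
\]
where \(E\) is given by the following table, with \(i,j,l\in[1,N]\).

| Arcs | Value of \(E\) |
|---|---|
| between consecutive nodes, in both directions | \(0\) |
| \((s_i,w_i)\) and \((s_{i+1},s_i)\) | \(0\) |
| \((v_i,s_{i+1})\) and \((s_{i+1},v_i)\) | \(2G\) |
| \((v_i,y_j)\) and \((y_j,v_i)\) | \(A_1(i,j)\) |
| \((z_l,y_{j-1})\) | \(A_2(j,l)\) |
| \((v_i,z_l)\) and \((z_l,v_i)\) | \(A_3(i,l)\) |
| all other arcs | \(G\) |

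In this proof \(\Delta\) and \(P^\pm\) refer to \(E\), which is reduced and nonnegative.

We first compute \(P^\pm(w_i,x)\) from (2). For \(x=s_{i+1}\), both values are \(2G\). Let \(x>s_{i+1}\). The term \(h=x\) is \(E(v_i,x)=E(x,v_i)\le G\). A term with \(h<x\) can be smaller than \(G\) only if \(h\ge y_1\).

Suppose that \(y_1\le h<x\). Every arc from \(h-1\) to a node above \(h\) has value \(G\), so \(P^+(h,x)\ge G\). By (2), it follows that \(P^-(h,x)<G\) only if \(E(x,h-1)<G\). This happens only for \(h=y_j\) and \(x=z_l\), and then \(P^-(h,x)=A_2(j,l)\). Hence, for all \(x\ge s_{i+1}\),
\[
\begin{aligned}
P^-(w_i,x)&=E(v_i,x),\\
P^+(w_i,x)&=\begin{cases}\min\bigl\{A_3(i,l),\ \min_j\{A_1(i,j)+A_2(j,l)\}\bigr\}&\text{if }x=z_l,\\ E(v_i,x)&\text{otherwise.}\end{cases}
\end{aligned}\tag{3}
\]

(i) Let \((a,b;q)\) be admissible and \(m=\max\{a,b\}\). The level differences along an \((a,b;q,x)\)-path add up to \(|\lambda(a)-\lambda(b)|+2(\lambda(x)-\lambda(m))\). So \(B(a,b;q,x)\) for the matrix \(C\) reads
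\[
\Delta(a,b;q,x)+4G\bigl(\lambda(q-1)-\lambda(m)\bigr)\ge\max\{P^+(q-1,x),P^-(q-1,x)\}. \tag{4}
\]
We have \(\Delta\ge-2G\), and \(P^\pm\le2G\) by (2). Thus (4) holds unless \(\lambda(q-1)=\lambda(m)\), that is, unless \(m=v_i\) and \(q=s_{i+1}\) for some \(i\).

Consider this remaining case. Since there is no negative triangle, (3) gives \(P^+(w_i,x)=P^-(w_i,x)=E(v_i,x)\). Let \(k=\min\{a,b\}\). The table shows that
\[
E(k,v_i)\le E(k,q),\qquad E(v_i,k)\le E(q,k),\qquad E(a,b)\le G.
\]
Indeed, the left sides are 0 if \(k=s_i\), and all these entries equal \(G\) if \(k<s_i\).

Let \(\mu\) be an \((a,b;q,x)\)-path. Suppose first that \(k\) and \(q\) are adjacent on \(\mu\). The arc between them has value at least \(E(a,b)\). Replacing \(k\) by \(w_i\) turns it into an arc of value 0, and gives a path whose \(E\)-cost is at least \(E(v_i,x)\). Hence \(E(\mu)-E(a,b)\ge E(v_i,x)\).

Otherwise \(x>q\), and \(v_i\) and \(q\) are adjacent on \(\mu\). Then \(E(\mu)-E(a,b)\ge 2G-G\ge E(v_i,x)\). This proves (4).

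(ii) Let \((i,j,l)\) be a negative triangle. On the interval \([s_i,z_l]\), consider the tour
\[
\tau=(s_i,\ w_i,\ v_i,\ y_j,\ldots,z_l,\ y_{j-1},\ldots,s_{i+1},\ s_i).
\]
It ascends one node at a time from \(y_j\) to \(z_l\), and descends one node at a time from \(y_{j-1}\) to \(s_{i+1}\). Its levels are first nondecreasing and then nonincreasing. So the level part of its cost is the same as for every pyramidal tour on this interval. Its \(E\)-cost is \(A_1(i,j)+A_2(j,l)\).

The least \(E\)-cost of a pyramidal tour on the interval is \(\min\{P^+(v_i,z_l),P^-(v_i,z_l)\}\). The only arcs of value below \(G\) between \(s_i\) and a node above \(v_i\) are \((s_i,w_i)\) and \((s_{i+1},s_i)\). In (2), the first gives the term \(P^-(w_i,z_l)=A_3(i,l)\). The second gives \(P^+(s_{i+1},z_l)\), which is at least \(G\) because every arc from \(w_i\) to a node above \(s_{i+1}\) has value \(G\).

Every pyramidal tour therefore has \(E\)-cost at least \(A_3(i,l)\), and is more expensive than \(\tau\). \(\square\)

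**Corollary 1.** *Let \(\mathcal H\) be a hereditary pyramidally solvable class that contains \(\mathcal B\). If membership in \(\mathcal H\) can be tested in time \(T(n)\), then the negative triangle problem can be solved in time \(T(5N+1)+O(N^2)\). This remains true when both problems are restricted to polynomially bounded integers.*

**Proof.** In case (i) of Theorem 1 we have \(C\in\mathcal H\). In case (ii), heredity and pyramidal solvability give \(C\notin\mathcal H\). \(\square\)

For polynomially bounded integers and \(0<\varepsilon\le1\), an \(O(N^{3-\varepsilon})\) algorithm for negative triangles yields an \(O(N^{3-\varepsilon/3}\log N)\) algorithm for the \((\min,+)\) product [11]. A quadratic test for any such class \(\mathcal H\) would thus compute this product in \(O(N^{8/3}\log N)\) time. In the other direction, the product suffices for \(\mathcal B\).

**Theorem 2.** *Membership in \(\mathcal B\) can be tested with \(O(\log n)\) \((\min,+)\) products of order at most \(2n\) and \(O(n^2\log n)\) further steps.*

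**Proof.** Assume that \(C\) is reduced. Form an acyclic network on the pairs \((k,\pm)\), \(2\le k\le n\). For \(k<h\), it has an arc from \((k,+)\) to \((h,-)\) of length \(C(k-1,h)\), and an arc from \((k,-)\) to \((h,+)\) of length \(C(h,k-1)\). By (2), \(P^\pm(k,x)\) is the distance from \((k,\pm)\) to the nearer of \((x,+)\) and \((x,-)\). Repeated squaring gives all these values. We regard undefined entries as \(\infty\).

Let \(X(q,b)=C(q,b)\) for \(b\le q-2\), and \(Y(b,a)=-C(a,b)\) for \(a\ne b\). Multiply \(X\) by \(Y\), replace the entries \((q,a)\) with \(a>q-2\) by \(\infty\), and multiply the result by \(C\). For \(j\ge q\) this gives
\[
F(q,j)=\min\{C(a,j)+C(q,b)-C(a,b):\ (a,b;q)\text{ admissible}\}.
\]
The entry \(F(q,q)\) is the least value of \(\Delta(a,b;q,q)\).

Now replace the entries of \(F\) with \(j\le q\) by \(\infty\) and multiply by \(P^-\). This minimizes the first alternative of (1) over \(a\), \(b\) and \(j\). The same computation on the transpose handles the second alternative. It remains to compare the minima with \(P^\pm(q-1,x)\). \(\square\)

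For polynomially bounded integers, the \((\min,+)\) product can be computed deterministically in \(O(n^{2.9964})\) time [10], improving on [1]. So \(\mathcal B\) can be tested in \(O(n^{2.997})\) time on such matrices.

## 4. A larger class with a quadratic test

For \(x\ge2\), let \(t(x)\) be the least cost of a pyramidal tour on \([1,x]\). In a cheapest pyramidal tour on \([1,q-1]\), we may replace the arc between \(q-2\) and \(q-1\) by a pyramidal path through \([q,x]\). Hence
\[
t(x)\le t(q-1)+\max\{P^+(q-1,x),P^-(q-1,x)\}. \tag{5}
\]
So Baki's inequalities for an admissible triple imply the condition
\[
I(a,b;q):\qquad \Delta(a,b;q,x)\ge t(x)-t(q-1)\quad\text{for all }x\in[q,n].
\]
This condition is also unchanged by passing to the reduced form. The proof of Theorem 1 in [2] needs nothing stronger, as the next lemma records.

**Lemma 1.** *If \(I(a,b;q)\) holds for every admissible triple, then for each \(x\ge2\) every tour on \([1,x]\) costs at least \(t(x)\).*

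**Proof.** We use induction on \(x\). Let \(\tau\) be a nonpyramidal tour on \([1,x]\), and let \(q-1\) be its second largest peak. Each maximal subpath of \(\tau\) inside \([q,x]\) contains a peak. So there is only one such subpath, and \(x\) is its only peak.

Let \(a\) and \(b\) be the nodes before and after this subpath. They differ from the peak \(q-1\). They also differ from each other, since \(\tau\) visits \(q-1\). Thus \((a,b;q)\) is admissible. Going directly from \(a\) to \(b\) leaves a tour on \([1,q-1]\). Therefore \(C(\tau)\ge t(q-1)+\Delta(a,b;q,x)\ge t(x)\). \(\square\)

There are \(\Theta(n^3)\) admissible triples. We shall see that it is enough to examine six values of \(q\) for each arc, chosen according to the matrix. From here to the end of the section, \(C\) is reduced.

Put \(u_k=C(k-2,k)\) and \(d_k=C(k,k-2)\). Call \(k\in[4,n]\) a *switch* if
\[
\max\{u_{k-1}+d_k,\ d_{k-1}+u_k\}\ge0.
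\]
For an arc \((a,b)\), let \(m=\max\{a,b\}\), and let \(\sigma\) be the first switch with \(\sigma\ge m+3\). If there is none, put \(\sigma=\infty\). The *checkpoints* of the arc are those of the numbers
\[
m+2,\quad m+3,\quad \sigma-1,\quad \sigma,\quad \sigma+1,\quad \sigma+2
\]
that do not exceed \(n\).

**Definition 2.** A matrix belongs to \(\mathcal Q\) if its reduced form satisfies the following for every arc \((a,b)\) and every checkpoint \(q\) of that arc:

(i) \(I(a,b;q)\);

(ii) \(B(a,b;q,q)\) and, if \(q<n\), \(B(a,b;q,q+1)\).

By (5), \(\mathcal B\subseteq\mathcal Q\). Deleting the last node creates no new checkpoint, so \(\mathcal Q\) is closed under deleting final nodes.

We next put condition \(I\) in a more convenient form. Let \(T^+(j)\) and \(T^-(j)\) be the least costs of pyramidal tours on \([1,j]\) that contain \((j-1,j)\) and \((j,j-1)\), respectively. Then \(t=\min\{T^+,T^-\}\) and \(T^\pm(2)=0\). Distinguishing the other neighbor \(i\) of \(j\) gives, for \(j\ge3\),
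\[
\begin{aligned}
T^-(j)&=\min_{i\le j-2}\{T^+(i+1)+C(i,j)\},\\
T^+(j)&=\min_{i\le j-2}\{T^-(i+1)+C(j,i)\}.
\end{aligned}\tag{6}
\]
Define
\[
\alpha(j)=\max_{x\ge j}\{t(x)-P^-(j,x)\},\qquad \beta(j)=\max_{x\ge j}\{t(x)-P^+(j,x)\}.
\]
Since \(t(x)\le T^\pm(j)+P^\pm(j,x)\), we have
\[
t(j)\le\alpha(j)\le T^-(j),\qquad t(j)\le\beta(j)\le T^+(j). \tag{7}
\]
For a fixed arc \((a,b)\), write \(R(j)=C(a,j)-\frac12C(a,b)\) and \(K(j)=C(j,b)-\frac12C(a,b)\). By (1), \(I(a,b;q)\) is equivalent to the following three statements together:
\[
\begin{aligned}
S_q:&\quad R(q)+K(q)\ge t(q)-t(q-1),\\
D_q:&\quad R(j)+K(q)\ge \alpha(j)-t(q-1)\quad\text{for all }j>q,\\
U_q:&\quad R(q)+K(j)\ge \beta(j)-t(q-1)\quad\text{for all }j>q.
\end{aligned}
\]

Transposing \(C\) and reversing the arc preserves \(t\), the switches and membership in \(\mathcal Q\). It exchanges \(R\) with \(K\), \(u\) with \(d\), \(T^+\) with \(T^-\), \(\alpha\) with \(\beta\), and \(D_q\) with \(U_q\).

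**Theorem 3.** *If \(C\in\mathcal Q\), then \(I(a,b;q)\) holds for every admissible triple. In particular, \(\mathcal Q\) is pyramidally solvable.*

**Proof.** The second assertion follows from the first by Lemma 1. We begin with three claims.

**Claim 1.** *Let \(1\le i\le k-3\) and \(k\le n\). Then*
\[
\begin{aligned}
C(i,k)&\ge C(i,k-2)+\max\{u_k,d_k\}-d_k\ \ge\ C(i,k-2),\\
C(k,i)&\ge C(k-2,i)+\max\{u_k,d_k\}-u_k\ \ge\ C(k-2,i).
\end{aligned}\tag{8}
\]
*For \(k<j\le n\),*
\[
\begin{aligned}
C(i,j)&\ge C(i,k-2)-d_k+\alpha(j)-t(k-1),\\
C(j,i)&\ge C(k-2,i)-u_k+\beta(j)-t(k-1).
\end{aligned}\tag{9}
\]
*If \(k<n\), then*
\[
\begin{aligned}
C(i,k+1)&\ge C(i,k-2)+\min\{u_{k+1},-d_k\},\\
C(k+1,i)&\ge C(k-2,i)+\min\{d_{k+1},-u_k\}.
\end{aligned}\tag{10}
\]

By transposition it suffices to prove the first line of each pair. The arc \((i,k-2)\) has checkpoint \(k\). Inequality (8) is \(B(i,k-2;k,k)\), and (9) is statement \(D_k\) for this arc.

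By (8) with \(i=k-3\), every arc between nodes that differ by 3 has nonnegative cost. So (2) gives
\[
P^-(k-1,k+1)\ge\min\{d_k+u_{k+1},0\},\qquad P^+(k-1,k+1)\ge\min\{u_k+d_{k+1},0\}. \tag{11}
\]
Applying \(B(i,k-2;k,k+1)\) to the path \((i,k+1,k,k-2)\) now yields (10).

**Claim 2.** *Let \(j\ge4\). If \(T^-(j)<t(j-2)\), then \(T^-(j)=T^+(j-1)+u_j\). If \(T^+(j)<t(j-2)\), then \(T^+(j)=T^-(j-1)+d_j\).*

Let \(i\) attain the minimum for \(T^-(j)\) in (6). If \(i=j-3\), then \(C(i,j)\ge0\), so \(T^-(j)\ge T^+(j-2)\). If \(i\le j-4\), then (8) and (6) give
\[
T^-(j)\ge T^+(i+1)+C(i,j-2)\ge T^-(j-2).
\]
Thus \(T^-(j)<t(j-2)\) forces \(i=j-2\). The second statement follows by transposition.

Now fix an arc \((a,b)\), with \(m\) and \(\sigma\) as above. For \(k\ge m+3\), Claim 1 applies with \(i=a\) and with \(i=b\), and gives the corresponding inequalities for \(R\) and \(K\).

**Claim 3.** (a) *For one of the two parities, \(R(i)+K(i')\ge0\) whenever \(i>m\) has that parity and \(i'>m\) has the other.*

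(b) *If \(\sigma<\infty\), then \(R(i)+K(i')\ge0\) for all \(i,i'\ge\sigma-1\) of opposite parity.*

For (a), assume by transposition that \(b=m\). Repeated use of (8) gives \(C(a,i)\ge C(a,b)\) when \(i-m\) is even, and \(C(i',b)\ge C(m+1,m)=0\) when \(i'-m\) is odd. Add these inequalities.

For (b), note that \(\sigma-1\) is a checkpoint. Since \(\sigma\) is a switch, (11) shows that the right side of \(B(a,b;\sigma-1,\sigma)\) is nonnegative. Hence \(R(\sigma)+K(\sigma-1)\ge0\) and \(R(\sigma-1)+K(\sigma)\ge0\). Now apply (8).

We prove \(S_q\), \(D_q\) and \(U_q\) by induction on \(q\ge m+2\). They hold at checkpoints. So assume that \(q\ge m+4\), and that \(q\le\sigma-2\) or \(q\ge\sigma+3\).

Suppose first that \(t(q-1)\ge t(q-3)\). By (8), \(R(q)\ge R(q-2)\) and \(K(q)\ge K(q-2)\). Hence \(D_q\) and \(U_q\) follow from \(D_{q-2}\) and \(U_{q-2}\). Statement \(S_q\) follows from \(D_{q-2}\) with \(j=q\), because \(\alpha(q)\ge t(q)\).

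Now let \(t(q-1)<t(q-3)\). After transposing if necessary, \(t(q-1)=T^+(q-1)\). Claim 2 then gives
\[
t(q-1)=T^+(q-1)=T^-(q-2)+d_{q-1}. \tag{12}
\]

*Case 1: \(R(q-3)+K(q-2)\ge0\).* By (12), \(d_{q-1}+t(q-2)\le t(q-1)\). So (9) with \(k=q-1\) gives
\[
R(j)\ge R(q-3)+\alpha(j)-t(q-1)\qquad\text{for all } j\ge q.
\]
Adding \(K(q)\ge K(q-2)\) proves \(D_q\) and, with (7), \(S_q\).

For \(U_q\), let \(j>q\). By (9) with \(k=q\) and (10) with \(k=q-1\),
\[
K(j)\ge K(q-2)-u_q+\beta(j)-t(q-1),\qquad R(q)\ge R(q-3)+\min\{u_q,-d_{q-1}\}.
\]
If \(d_{q-1}+u_q\le0\), the sum of these inequalities proves \(U_q\).

Otherwise \(q\) is a switch, and therefore \(q\ge\sigma+3\). The second inequality and (12) give \(R(q)\ge R(q-3)+T^-(q-2)-t(q-1)\). So it suffices to show that
\[
R(q-3)+K(j)\ge\beta(j)-T^-(q-2). \tag{13}
\]
If \(T^-(q-2)\ge t(q-4)\), this follows from \(U_{q-3}\). If not, Claim 2 gives \(T^-(q-2)\ge t(q-3)+u_{q-2}\). Then (9) with \(k=q-2\) yields
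\[
K(j)\ge K(q-4)+\beta(j)-T^-(q-2).
\]
Since \(q-4\ge\sigma-1\), Claim 3(b) gives \(R(q-3)+K(q-4)\ge0\), and (13) follows.

*Case 2: \(R(q-3)+K(q-2)<0\).* By Claim 3(b), \(q\le\sigma-2\). So neither \(q\) nor \(q+1\) is a switch. The parity in Claim 3(a) must be that of \(q\), so
\[
R(i)+K(i')\ge0\qquad\text{for } i,i'>m \text{ with } i\equiv q,\ i'\not\equiv q \pmod 2. \tag{14}
\]
As \(u_{q-1}+d_q<0\), inequality (10) with \(k=q-1\) gives
\[
K(q)\ge K(q-3)+d_q. \tag{15}
\]
By (5), \(\max\{u_q,d_q\}\ge t(q)-t(q-1)\). So (8) gives
\[
R(q)\ge R(q-2)-d_q+t(q)-t(q-1). \tag{16}
\]
In view of (14), the sum of (15) and (16) proves \(S_q\). Likewise, the sum of (15) and the first line of (9) with \(k=q\) proves \(D_q\).

For \(U_q\) with \(j>q+1\), add (16) to the second line of (9) with \(k=q+1\). This gives
\[
R(q)+K(j)\ge R(q-2)+K(q-1)-(d_q+u_{q+1})+\beta(j)-t(q-1).
\]
The required inequality follows from (14) and \(d_q+u_{q+1}<0\).

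Finally, let \(j=q+1\). By (7), (6) and (12),
\[
\beta(q+1)\le T^+(q+1)\le T^+(q-1)+u_q+d_{q+1}<t(q-1).
\]
So the right side of \(U_q\) is negative, while its left side is nonnegative by (14). This completes the induction. \(\square\)

**Theorem 4.** *Membership in \(\mathcal Q\) can be tested, and an optimal tour found for each member, in \(O(n^2)\) time and with \(O(n)\) working space besides the input.*

**Proof.** Store the \(2n\) constants that define the reduced form. Each of its entries is then available in constant time. Compute \(T^\pm\), \(t\) and a cheapest pyramidal tour from (6). By (2),
\[
\begin{aligned}
\alpha(k)&=\max\Bigl\{t(k),\ \max_{h>k}\{\beta(h)-C(h,k-1)\}\Bigr\},\\
\beta(k)&=\max\Bigl\{t(k),\ \max_{h>k}\{\alpha(h)-C(k-1,h)\}\Bigr\}.
\end{aligned}
\]
So \(\alpha\) and \(\beta\) can be computed for \(k=n,n-1,\ldots,2\) in \(O(n^2)\) time.

The checkpoints of an arc depend only on its larger end \(m\). List the at most \(6n\) pairs \((m,q)\) in which \(q\) is a checkpoint for \(m\), and group them by \(q\). Process \(q=n,n-1,\ldots,4\), maintaining for all \(i<q\) the values
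\[
\min_{j>q}\{C(i,j)-\alpha(j)\}\qquad\text{and}\qquad\min_{j>q}\{C(j,i)-\beta(j)\}.
\]
Updating these values takes \(O(n)\) time for each \(q\). With them, \(S_q\), \(D_q\) and \(U_q\) can be checked in constant time for a given arc. The same is true of condition (ii) of Definition 2. Each listed pair accounts for fewer than \(2n\) arcs, so the total time is \(O(n^2)\).

If all checks succeed, the pyramidal tour is optimal by Theorem 3. \(\square\)

## 5. Examples and relationships between the classes

The first example shows that \(\mathcal Q\) is strictly larger than \(\mathcal B\) and is not hereditary. In fact, \(\mathcal Q\) is contained in no hereditary pyramidally solvable class.

**Example 1.** Take the construction of Theorem 1 with \(N=W=1\), \(A_1=A_2=(0)\) and \(A_3=(1)\). Put a new node in front, one level below \(s_1\), with \(E=0\) on all its arcs. The result is
\[
\begin{pmatrix}
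0&4&8&8&12&16&20\\
4&0&4&4&10&14&18\\
8&4&0&0&8&8&13\\
8&6&0&0&4&10&14\\
12&8&8&4&0&4&10\\
16&14&8&10&4&0&4\\
20&18&13&14&8&4&0
\end{pmatrix}.
\]
The argument following (4) proves Baki's inequalities, and hence condition \(I\), except when \(\max\{a,b\}=3\) and \(q=5\). For those triples the values are as follows.

| \(x\) | 5 | 6 | 7 |
|---|---|---|---|
| least \(\Delta(a,b;5,x)\) with \(\max\{a,b\}=3\) | 12 | 16 | 24 |
| \(\max\{P^+(4,x),P^-(4,x)\}\) | 12 | 16 | 25 |
| \(t(x)-t(4)\) | 8 | 16 | 24 |

Thus the matrix lies in \(\mathcal Q\setminus\mathcal B\). On the nodes \([2,7]\), the tour \((2,4,3,6,7,5,2)\) costs 32, while the cheapest pyramidal tour costs 33.

The second example shows that the running time in Theorem 4 cannot be improved by choosing another class.

**Example 2.** Let \(C(i,j)=1\) if \(i-j\) is odd, and \(C(i,j)=0\) otherwise. The triangle inequality gives \(\Delta\ge0\). Ascending through one parity class and descending through the other gives \(P^\pm=0\). So \(C\in\mathcal B\).

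Now change one entry \(C(i,j)\), with \(j-i\ge4\) even, to \(-1\). A tour that visits each parity class consecutively and uses \((i,j)\) costs 1. Every tour that avoids \((i,j)\) costs at least 2. A pyramidal tour that uses \((i,j)\) also joins the four distinct pairs
\[
\{1,2\},\quad\{j-3,j-2\},\quad\{j-2,j-1\},\quad\{n-1,n\},
\]
and so costs at least 3. The changed matrix therefore has no optimal pyramidal tour.

Consequently, a deterministic test for any pyramidally solvable class containing \(\mathcal B\) must read all these \(\Omega(n^2)\) entries of \(C\).

The matrices of Theorem 1 are asymmetric. The last example shows that \(\mathcal B\) itself remains at least as hard to test as the negative triangle problem on symmetric matrices.

**Example 3.** Order \(3N+4\) nodes as follows: \(v_1,\ldots,v_N\), two dummy nodes, \(z_1,\ldots,z_N\), two dummy nodes, \(y_1,\ldots,y_N\). Define a symmetric matrix by
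\[
\begin{gathered}
C(k,k+1)=-4Wk,\qquad C(y_j-2,\,y_j)=2W,\\
C(v_i,y_j)=A_1(i,j),\qquad C(z_l,y_j)=A_2(j,l),\qquad C(v_i,z_l)=2W+A_3(i,l),
\end{gathered}
\]
with cost 0 for all other pairs. No entry exceeds \(3W\). Let \((a,b;q)\) be admissible.

For \(x>q\), put \(H=\sum_{k=q}^{x-1}C(k,k+1)\). Only consecutive nodes are joined by negative arcs, so \(\Delta(a,b;q,x)\ge H-C(a,b)\). The path \((q-1,q,\ldots,x,q-2)\) and its reverse show that \(P^\pm(q-1,x)\le H+C(q-2,x)-4W\). Thus \(B(a,b;q,x)\) holds if
\[
C(a,b)+C(q-2,x)\le4W.
\]
This is clear if \(C(q-2,x)\le W\). Otherwise \(q-2\) is some \(v_i\), and then \(C(a,b)\le0\).

For \(x=q\), Baki's inequality reads
\[
C(a,q)+C(b,q)-C(a,b)\ge C(q-2,q)-4W.
\]
It can fail only if \(q=y_j\) and \(C(a,b)>2W\), which forces \(\{a,b\}=\{v_i,z_l\}\). For these nodes it states that \(A_1(i,j)+A_2(j,l)\ge A_3(i,l)\). Hence \(C\in\mathcal B\) exactly when there is no negative triangle.

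We do not know whether the lower bound of Corollary 1 holds for every hereditary pyramidally solvable class containing \(\mathcal B\) when the input is required to be symmetric.
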